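\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\setenumerate[1]{label=\normalfont(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example \ref{ex:reg} (continued)}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
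\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Sharp bounds can be non-Borel]{Sharp Bounds Can Be Non-Borel: What Data Can Refute in Incomplete Models with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear regression with an interval-censored regressor and a nonnegative outcome that may be bracketed or missing, I show that the sharp upper bound on an average counterfactual effect is not a Borel function of the data distribution. Hence no Borel family of moment inequalities characterizes the identified set, and no estimator of the bound is consistent at every distribution. I then turn to the benchmark proposed by Li (2026), the set of parameter vectors that no test based on a finite i.i.d.\ sample can refute. Consider a model with finitely many conditional moment restrictions and specified conditional distributions, whose information sets are nested and may contain latent variables. Under measurability alone, its implicit support restrictions can be made explicit, after which the benchmark is characterized exactly by the support functions that are bounded above. Nesting cannot be dropped. Every non-nested information pattern admits a discrete model, with bounded moments and no implicit support restrictions, in which no Borel selection of support-function inequalities is both valid and exhaustive.
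\end{abstract}

\maketitle

\section*{Introduction}

Identification analysis of an incomplete model usually aims at a complete list of its observable implications. For models with a support restriction and finitely many unconditional moments, the support-function inequalities of \citet{EGH} and \citet{BMM} provide such a list under closedness and integrable boundedness. \citet{Li} observes that integrable boundedness often fails in counterfactual analysis. Li shows that the inequalities then describe a set that no finite sample can tell apart from the identified set, provided that the moments conceal no support restrictions. That paper asks whether concealed support restrictions are the only cause of a substantial gap. It closes by proposing finite-sample indistinguishability as a benchmark for other environments.

The environments of most interest involve infinitely many moments. Economic theory typically says that a shock has mean zero given an agent's information, or that it is independent of an instrument. The conditioning variables are often latent. This paper studies both benchmarks in such models and has three results.

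First, sharp characterization can be impossible in a standard model. Take a linear conditional mean, a scalar regressor observed in intervals, and a nonnegative outcome that may be bracketed or missing. Theorem~\ref{thm:nonborel} shows that the sharp upper bound on an average counterfactual effect is not a Borel function of the distribution of the data. This rules out every Borel family of moment inequalities, weak or strict, and every estimator that is consistent at all distributions. With two regressors, the same holds for a regression coefficient. By contrast, when all variables have known compact ranges, \citet{FP} obtain both a sharp characterization and a consistent estimator of the identified set for the coefficients. Removing the upper bound on the outcome destroys both conclusions.

Second, Li's benchmark can be attained in a large class of models that includes this regression. The class allows finitely many conditional moment restrictions and specified conditional distributions, as long as their information sets are nested. Theorem~\ref{thm:nested} constructs a reduced support set and shows that a parameter vector is unrefutable exactly when it satisfies the inequalities whose support functions are bounded above. It needs no continuity, compactness, envelope, or dominating measure. The largest normalized violation $\Delta$ of these inequalities also has a statistical meaning: with $n$ i.i.d.\ observations, no test has power exceeding its size by more than $n\Delta$.

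Third, nesting is the exact boundary for discrete conditional moment models. Theorem~\ref{thm:dichotomy} shows that an information pattern admits valid and exhaustive support-function inequalities, in every such model without concealed support restrictions, if and only if the pattern is nested. Non-nested information is therefore a second cause of the gap that Li asks about.

Several ingredients come from earlier work. The reduction is a conditional form of the one in \citet{Li}, which corresponds to facial reduction in convex programming \citep{BW}. The duality step follows the dynamic programming approach to superhedging of \citet{BN} and \citet{BFHMO}. For martingale restrictions combined with unconditional moments, that step is essentially Theorem~2.4 of the latter paper. Here it must also handle specified distributions and conditional moments that depend on later variables, as counterfactual targets do. The index $\Delta$ turns out to equal the discrepancy function of \citet{BLM24,BLM26}, who relate it to the total-variation closure of the model under further conditions. My link between $\Delta$ and $n$-sample tests instead adapts an averaging argument of \citet{DG}. For infinite families of constraints, \citet{Schennach} works with approximately satisfied moments, and \citet{LRR} describe all valid inequalities through an abstract weak closure. The negative results rest on classical facts about well-orderings \citep{Kechris}. That attainment in an optimization problem can be a non-Borel property is known in Banach space theory \citep{Kaufman}.

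\subsubsection*{Notation}
All spaces are Polish, and spaces of probability measures carry the weak topology. I write $\co$, $\aff$ and $\ri$ for convex hull, affine hull and relative interior. Every moment restriction includes the requirement that its moment function be integrable. Samples are i.i.d., and tests and estimators are Borel.

\subsubsection*{Overview}
Section~\ref{sec:framework} sets up the models. Section~\ref{sec:counter} treats sharp counterfactual bounds. Section~\ref{sec:id} characterizes the unrefutable set and shows that nesting is needed. Section~\ref{sec:disc} concludes. Proofs are in the Appendix.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Structural model}
Arrange all observed, latent and counterfactual variables in blocks $V=(V_1,\dots,V_T)\in\cV\equiv\cV_1\times\dots\times\cV_T$. Write $V^t\equiv(V_1,\dots,V_t)$, with $V^0$ constant. The researcher observes $Z=\zeta(V)\in\cZ$. A \emph{nested model} imposes the support restriction $\Pb[V\in\Gamma(\theta)]=1$ and, at each stage $t=1,\dots,T$, one of
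\begin{align}
&\E\big[r_t(V;\theta)\mid V^{t-1}\big]=0 &&\text{(a \emph{moment stage})},\label{eq:M}\\
&V_t\mid V^{t-1}\sim\kappa_t(\,\cdot\mid V^{t-1};\theta) &&\text{(a \emph{distribution stage})}.\label{eq:D}
\end{align}
The function $r_t$ is finite-dimensional and may depend on all of $V$. Taking $r_t=0$ leaves a stage unrestricted, and a constant block lets two stages share an information set. The parameter space $\Theta$ is arbitrary. A single moment stage gives the framework of \citet{Li}.

\begin{assumption}\label{ass:borel}
The map $\zeta$ is Borel. For each $\theta$, the set $\Gamma(\theta)$, the functions $r_t(\cdot\,;\theta)$ and the probability kernels $\kappa_t(\cdot\mid\cdot\,;\theta)$ are Borel.
\end{assumption}

Let $\cF$ be the set of all distributions on $\cZ$. Call a distribution of $V$ \emph{admissible} at $\theta$ if it satisfies all the restrictions, and let $\cF_\theta$ collect the resulting distributions of $Z$. The identified set is $\Theta_I(F)\equiv\{\theta:F\in\cF_\theta\}$.

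\subsection{Examples}
The following are conditional versions of the three examples in \citet{Li}. As in that paper, a counterfactual parameter is a component of $\theta$ defined by an unconditional moment. It therefore enters at stage~1.

\begin{example}[Entry game]
Let $U$ be payoff shocks, $X$ profit shifters, and $Y$ and $\tilde Y$ the actual and counterfactual outcomes. The set $\Gamma(\theta)$ requires both outcomes to be equilibria. Suppose that $U$ has an unknown distribution and is independent of $X$. Take $V=(U,X,(Y,\tilde Y))$, and let $\kappa_2$ be the marginal distribution of $X$, which is treated as part of $\theta$. Stage~1 may define expected counterfactual profit and restrict the variance of $U$. If instead $U$ has a parametric distribution given $X$, exchange the first two blocks.
\end{example}

\begin{example}[Production function]
Let $\omega$ and $\omega_{-1}$ be current and lagged latent productivity, each bounded below by a markup condition. Let $V_1$ consist of $\omega_{-1}$ and the instruments, let $V_2=\omega$, and let $V_3$ contain the remaining variables. Stage~2 says that the productivity innovation has mean zero given $V_1$. Stage~3 says that the current output error has mean zero given $(V_1,V_2)$.
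\end{example}

\begin{example}[Regression with interval data]\label{ex:reg}
A regressor $W\in[0,4]$ and an outcome $Y\in[0,\infty)$ are latent. The researcher observes $Z=(\underline W,\overline W,\underline Y,\overline Y)$, where
\[
0\le\underline W\le W\le\overline W\le4,\qquad 0\le\underline Y\le Y\le\overline Y\le\infty .
\]
A missing outcome is recorded as $(\underline Y,\overline Y)=(0,\infty)$. With $\theta=(\alpha,\beta,\tau)\in\R^3$, the restrictions are
\[
\E[\beta W-\tau]=0,\qquad \E[Y-\alpha-\beta W\mid W]=0 .
\]
Thus $\tau$ is the average effect of doubling the regressor while the error is held fixed. This is a nested model with $V_1=W$ and $V_2=(Y,Z)$.
\end{example}

\section{Counterfactual Analysis}\label{sec:counter}

In Example~\ref{ex:reg}, the sharp upper bound on the counterfactual effect is
\[
\overline\tau(F)\equiv\sup\{\tau:(\alpha,\beta,\tau)\in\Theta_I(F)\text{ for some }\alpha,\beta\}.
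\]
Identify subsets of the rationals with points of the compact space $\{0,1\}^\Q$. Let $\cA$ be the collection of subsets that contain an infinite strictly increasing sequence. It is a classical example of a non-Borel set.

\begin{theorem}\label{thm:nonborel}
In Example~\ref{ex:reg}, there are a constant $c$ and countably supported distributions $F_Q$, indexed by $Q\subseteq\Q$ and continuous in $Q$ in total variation, with the following properties. Each $F_Q$ is consistent with the model and point identifies $\alpha=\beta=1$, and
\begin{equation}\label{eq:jump}
\overline\tau(F_Q)=c+\tfrac12\one\{Q\in\cA\}.
\end{equation}
Consequently:
\begin{enumerate}
\item The function $\overline\tau$ is not Borel.
\item Let $\theta_0=(1,1,c+\frac14)$. There is no Polish space $\Lambda$ and Borel set $R\subseteq\Lambda\times\cF$ such that, for every $Q$,
\[
\theta_0\in\Theta_I(F_Q)\iff(\lambda,F_Q)\in R\ \text{ for all }\lambda\in\Lambda .
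\]
\item For every sequence of estimators $\hat\tau_n$, there is a $Q$ with
\[
\limsup_{n\to\infty}\Pb_{F_Q}\big[|\hat\tau_n-\overline\tau(F_Q)|\ge\tfrac14\big]\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

Part (ii) covers every family of inequalities $\E_F[g(\lambda,Z)]\ge0$ with $g$ jointly Borel. It also covers strict inequalities, and inequalities that are imposed only when others bind. Part (iii) concerns pointwise consistency, so the obstacle is not a lack of uniformity. Nor is it a heavy tail in the data, since all finite interval endpoints under $F_Q$ lie in $[0,6]$.

The mechanism is simple. To raise $\tau$, one must assign some observations a regressor value at which their outcomes are too low. An arbitrarily small mass of missing outcomes can offset the shortfall. But moving that mass upsets the conditional mean where it came from, which must be repaired with mass from further to the right, and so on. The repairs succeed exactly when they can be continued forever.

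\begin{remark}\label{rem:slope}
With a second interval-censored regressor, the sharp upper bound on its coefficient can be made equal to $-\frac12+\frac12\one\{Q\in\cA\}$; see Appendix~\ref{app:one}. The same conclusions therefore apply to a structural parameter.
\end{remark}

\section{Identification Analysis}\label{sec:id}

\subsection{The unrefutable set and support functions}

\begin{definition}[Unrefutable set]
The set $\Theta_N(F)$ consists of all $\theta$ such that, for every $n$ and every test $\phi_n:\cZ^n\to[0,1]$,
\[
\E_F[\phi_n]\le\sup_{P\in\cF_\theta}\E_P[\phi_n],
\]
where the right side is zero if $\cF_\theta$ is empty.
\end{definition}

An enlargement of $\Theta_I$ is indistinguishable from it, in the sense of \citet{Li}, exactly when it is contained in $\Theta_N(F)$ for every $F$. So $\Theta_N$ is the largest such enlargement.

Fix $\theta$ and suppress it from the notation. A \emph{multiplier} $\lambda$ has one universally measurable component per stage. At a moment stage, it is a vector $\lambda_t(v^{t-1})$ of the same dimension as $r_t$. At a distribution stage, it is a function $\lambda_t(v^{t-1},v_t)\in[-\infty,\infty)$ that is integrable with mean zero under $\kappa_t(\cdot\mid v^{t-1})$ for every $v^{t-1}$. Define
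\[
L_\lambda(v)\equiv\sum_{\text{moment stages}}\lambda_t(v^{t-1})^\top r_t(v)+\sum_{\text{distribution stages}}\lambda_t(v^t).
\]
For a set $\Gamma'\subseteq\cV$, the support function is
\[
\gamma_{\Gamma'}(\lambda,z)\equiv\sup\{L_\lambda(v):v\in\Gamma',\ \zeta(v)=z\},\qquad\sup\emptyset\equiv-\infty .
\]
Since it need not be measurable in $z$, I work with its majorants. Let $\cG(\Gamma')$ be the set of Borel functions $g:\cZ\to\R$ such that $g\ge\gamma_{\Gamma'}(\lambda,\cdot)$ for some multiplier $\lambda$. The support-function inequalities are $\E_F[g(Z)]\ge0$ for $g\in\cG(\Gamma')$.

\subsection{Characterization under nested information}
A \emph{history} of length $t$ is a vector $h=(v_1,\dots,v_t)$. Its \emph{children} are the histories $hx\equiv(h,x)$ with $x\in\cV_{t+1}$. Let $\cH(h)$ be the set of distributions concentrated on $\Gamma\cap\{V^t=h\}$ under which all moment functions are integrable and the restrictions of stages $t+1,\dots,T$ hold. For the empty history $\varnothing$, these are the admissible distributions.

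\begin{definition}[Irreducibility]
A nested model is \emph{irreducible} at $\theta$ if every history $h$ that extends to a point of $\Gamma$ satisfies two conditions. First, $\cH(h)\ne\emptyset$. Second, if $h$ has length $t$ and $t+1$ is a moment stage, then
\[
0\in\ri\co\{\E_H[r_{t+1}]:H\in\cH(hx),\ x\in\cV_{t+1}\}.
\]
\end{definition}

With a single moment stage, this says that no combination $\lambda^\top r_1$ is nonpositive on $\Gamma$ and negative somewhere on it. Such a combination would be a concealed support restriction.

\begin{theorem}\label{thm:nested}
Consider a nested model satisfying Assumption~\ref{ass:borel}. For each $\theta$, there is a universally measurable set $\Gamma^*(\theta)\subseteq\Gamma(\theta)$, with probability one under every admissible distribution, for which the following statements hold. If the model is irreducible at $\theta$, one may take $\Gamma^*(\theta)=\Gamma(\theta)$. Write
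\[
\Delta(\theta,F)\equiv\sup\big\{-\E_F[g]:g\in\cG(\Gamma^*(\theta)),\ \sup g-\inf g\le1\big\}\ \ge0 .
\]
\begin{enumerate}
\item A bounded Borel function $g$ satisfies $\E_P[g]\ge0$ for all $P\in\cF_\theta$ if and only if $g\in\cG(\Gamma^*(\theta))$.
\item For every $F$, every $n$ and every test $\phi_n$,
\[
\E_F[\phi_n]\le\sup_{P\in\cF_\theta}\E_P[\phi_n]+n\,\Delta(\theta,F).
\]
\item If $\Delta(\theta,F)>\delta>0$, then for every $n$ there is a test of $\cF_\theta$ whose size and whose type II error at $F$ are both at most $\exp(-n\delta^2/2)$.
\item Let $\tilde\Theta(F)$ be the set of $\theta$ with $\E_F[g]\ge0$ for all $F$-integrable $g\in\cG(\Gamma^*(\theta))$. For every $F$,
\[
\Theta_I(F)\subseteq\tilde\Theta(F)\subseteq\Theta_N(F)=\{\theta:\Delta(\theta,F)=0\}.
\]
\end{enumerate}
\end{theorem}

The set $\Gamma^*(\theta)$ does not depend on the data, and imposing it leaves the model unchanged. The inclusions in (iv) extend Li's indistinguishability conclusion to nested models. The equality is a converse: the support functions that are bounded above carry all the testable content, and any violation of one of them is detectable.

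The theorem applies to the regression in which sharp characterization has just failed.

\begin{excont}
Suppose that $\alpha+\beta w>0$ on $[0,4]$, that $\beta\ne0$, and that $\tau/\beta\in(0,4)$. These conditions hold at $\theta_0$. The model is then irreducible, and $\theta\in\Theta_N(F)$ if and only if
\begin{equation}\label{eq:regineq}
\E_F\Big[\max_{\underline W\le w\le\overline W}\big\{b(\beta w-\tau)+a(w)(\alpha+\beta w-\underline Y)\big\}\Big]\ge0
\end{equation}
for all $b\in\R$ and all continuous $a:[0,4]\to[0,\infty)$. Countably many pairs $(a,b)$ suffice. The upper endpoint $\overline Y$ drops out because rare large outcomes cannot be excluded, as in \citet{BS}. Appendix~\ref{app:ex} proves these claims.
\end{excont}

\subsection{Necessity of nested information}
A small example shows what can go wrong without nesting.

\begin{example}[Marginal independence]
Let $X$ be binary and let $U_1,U_2$ be latent integers. Suppose that $U_2=U_1$ when $X=0$ and that $|U_2-U_1|=1$ when $X=1$. The researcher observes $Z=(X,U_2-U_1)$ and imposes $\E[X-\frac12\mid U_j]=0$ separately for $j=1,2$.

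Let $a_k$, $b_k$ and $c_k$ be the probabilities that $(U_1,U_2)$ equals $(k,k)$, $(k,k+1)$ and $(k+1,k)$. The restrictions read $a_k=b_k+c_{k-1}=b_{k-1}+c_k$. No support restriction is concealed, because $a_k=a_{k+1}=b_k=c_k=\frac14$ is admissible for any given $k$. The difference $b_k-c_k$ is constant and summable, hence zero. So the model has the testable implication $\E[U_2-U_1]=0$.

Now let $F$ give probability $\frac12$ to each of $(0,0)$ and $(1,1)$, which violates this implication. Couple $F$ with an independent $U_1$ that is uniform on $\{1,\dots,N\}$. For bounded $\lambda_1,\lambda_2$, the mean of $(\lambda_1(U_1)+\lambda_2(U_2))(X-\frac12)$ is then $O(1/N)$. Letting $N\to\infty$ shows that $F$ satisfies every support-function inequality with bounded multipliers.
\end{example}

One might hope that a better class of multipliers always repairs such failures. The next theorem shows that this is not so.

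An \emph{information pattern} is a family $\cI$ of subsets of $\{1,\dots,k\}$. A \emph{discrete model} with this pattern has $V\in\N^k$, $Z=\zeta(V)\in\N$, and the restrictions
\[
\Pb[V\in\Gamma(\theta)]=1,\qquad\E[r_I(V;\theta)\mid V_I]=0\quad\text{for }I\in\cI,
\]
where $V_I=(V_i)_{i\in I}$. Here $\Theta$ is Polish, each $r_I$ is finite-dimensional, and $\one\{v\in\Gamma(\theta)\}$ and $r_I(v;\theta)$ are Borel in $\theta$. The model is \emph{fully supported} if, for all $\theta$, each point of $\Gamma(\theta)$ has positive probability under some admissible distribution. It then conceals no support restriction of any kind.

The multipliers $\lambda=(\lambda_I(\cdot))_{I\in\cI}$ form a countable product $\Lambda$ of copies of $\R$. Let $\gamma(\lambda,z;\theta)$ be the supremum of $\sum_I\lambda_I(v_I)^\top r_I(v;\theta)$ over $v\in\Gamma(\theta)$ with $\zeta(v)=z$. A \emph{multiplier rule} is a Borel set $\cL\subseteq\Theta\times\Lambda$, specifying which multipliers are used at each $\theta$. Let $\Theta_\cL(F)$ be the set of $\theta$ for which no $(\theta,\lambda)\in\cL$ makes $\E_F[\gamma(\lambda,Z;\theta)]$ well defined and negative. The rule is \emph{valid and exhaustive} if
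\[
\Theta_I(F)\subseteq\Theta_\cL(F)\subseteq\Theta_N(F)\quad\text{for every }F.
\]

\begin{theorem}\label{thm:dichotomy}
For an information pattern $\cI$, the following are equivalent.
\begin{enumerate}
\item $\cI$ is totally ordered by inclusion.
\item Every fully supported discrete model with pattern $\cI$ has a valid and exhaustive multiplier rule.
\end{enumerate}
If {\normalfont(i)} holds, the rule may use all multipliers. If {\normalfont(i)} fails, then {\normalfont(ii)} fails for a model with binary $Z$ and two bounded scalar moment functions, in which $\Theta_N(F)$ is non-Borel for some $F$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\citet{Li} suggested finite-sample indistinguishability as a way to weaken regularity conditions. Theorems~\ref{thm:nonborel} and~\ref{thm:nested} give a stronger reason to adopt it. In a familiar regression model, the identified set has no Borel description by inequalities, whereas the unrefutable set has a support-function description in every nested model. Theorem~\ref{thm:dichotomy} shows where this description stops being generally available.

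The results have three limits. The distributions in Theorem~\ref{thm:nonborel} are specially constructed, so sharp results on restricted classes of distributions remain possible. I place no prior restriction on the distribution of $Z$ beyond the model, whereas Li allows a convex class. Finally, Theorem~\ref{thm:nested} is exact for the full vector $\theta$. Every value in a projection of $\Theta_N(F)$ is unrefutable as a hypothesis about that subvector, but I do not claim the converse. This qualification applies in particular when an unknown instrument distribution is included in $\theta$.

\appendix

\section{Preliminaries on Analytic Sets and Convexity}

A set is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its complement is analytic. Borel sets are both. If $R$ is Borel, then $\{s:(\lambda,s)\in R\text{ for all }\lambda\}$ is coanalytic. A \emph{tree} is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. Trees form a compact metrizable space.

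\begin{lemma}\label{lem:dst}
Neither $\cA$ nor the set of trees with an infinite branch is coanalytic.
\end{lemma}

See Theorems 27.1 and 27.12 of \citet{Kechris}. The latter concerns linear orders on $\N$. It applies to $\cA$ because each such order can be embedded in $\Q$, with its order reversed, in a Borel way.

\begin{lemma}\label{lem:meas}
\begin{enumerate}
\item Analytic sets are universally measurable. An analytic subset of a product has a universally measurable selection on its projection.
\item The infimum of a Borel function over the sections of a Borel set is universally measurable.
\item Composition, and integration against a Borel kernel, preserve universal measurability.
\item The conditional distribution $H_x$ of $V$ given $V_t=x$ under $H$ has a version that is jointly Borel in $(H,x)$.
\end{enumerate}
\end{lemma}

These facts are in Chapter~7 of \citet{BSh}; see in particular Propositions 7.27, 7.44, 7.46, 7.47 and 7.49.

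A \emph{face} of a convex set $C\subseteq\R^d$ is a convex subset that contains the endpoints of every segment in $C$ whose relative interior it meets.

\begin{lemma}\label{lem:convex}
Let $C\subseteq\R^d$ be convex, not necessarily closed.
\begin{enumerate}
\item An integrable random vector with values in $C$ has its mean in $C$.
\item Each point of $C$ is in the relative interior of a unique face $\Psi$. This face equals $C\cap\aff\Psi$ and contains every convex subset of $C$ whose relative interior it meets.
\item Linear maps commute with $\ri$ on convex sets.
\item A convex function that is finite at a relative interior point of its effective domain has a subgradient there.
\end{enumerate}
\end{lemma}

Part (i) follows from separation and induction on the dimension. For the rest, see Theorems 6.6, 7.2, 18.1, 18.2 and 23.4 of \citet{Rock}.

\section{Proof for Theorem \ref{thm:nonborel}}\label{app:one}

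\noindent\textbf{Step 1: The distributions.}
Let $m(w)\equiv1+w$. Choose points $u_q<v_q$ in $(1,2)$, for $q\in\Q$, such that $v_q<u_{q'}$ whenever $q<q'$. This is possible because every countable linear order embeds in $(1,2)$. Choose $p_q>0$ with $\sum_qp_q=\frac1{16}$. Let $F_Q$ consist of the following types of observations. A single number means that the variable is observed exactly.
\[
\begin{array}{llccc}
 & \text{type} & \text{regressor} & \text{outcome} & \text{mass}\\ \hline
 & \text{anchor} & 3 & 4 & 1/8\\
 & \text{anchor} & 4 & 5 & 1/8\\
 & \text{initial} & [0,1] & 1 & 1/2\\ \hline
q\in Q & \text{exact} & u_q & 2m(u_q) & p_q\\
 & \text{movable} & [1,u_q] & [0,\infty) & p_q\\
 & \text{exact} & v_q & 0 & p_q\\
 & \text{movable} & [1,v_q] & [0,2m(v_q)] & p_q\\ \hline
q\notin Q & \text{exact} & u_q & m(u_q) & 2p_q\\
 & \text{exact} & v_q & m(v_q) & 2p_q
\end{array}
\]
The masses sum to one. Since $(p_q)$ is summable, $Q\mapsto F_Q$ is continuous in total variation. Only the anchors can have $W=3$ or $W=4$, which forces $\alpha=\beta=1$. Hence $\tau=\E[W]$.

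The \emph{home} of a movable type is the right endpoint of its regressor interval. Consider the following baseline assignment. The initial type has $W=0$. Each movable type is at home, with $Y=0$ at $u_q$ and $Y=2m(v_q)$ at $v_q$. Then $\E[Y\mid W]=m(W)$, so $F_Q$ is consistent with the model, with
\[
\tau=c\equiv\tfrac78+\sum_{q\in\Q}2p_q(u_q+v_q).
\]
Every assignment satisfies $\tau\le\E[\overline W]=c+\frac12$.

\medskip\noindent\textbf{Step 2: If $Q\notin\cA$, then $\tau=c$.}
Take an admissible distribution with $Z\sim F_Q$. Call a movable type \emph{displaced} if it is away from home with positive probability.

Suppose that the type with home $w\in\{u_q,v_q\}$ is displaced, so that it leaves mass $p<p_q$ at $w$. Apart from it and the exact type at $w$, only movable types with larger homes can be at $w$. Suppose that none of these has positive mass there. If $w=u_q$, then
\[
\E[Y\mid W=w]\ge\frac{2m(w)p_q}{p_q+p}>m(w).
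\]
If $w=v_q$, then
\[
\E[Y\mid W=w]\le\frac{2m(w)p}{p_q+p}<m(w).
\]
Both contradict the model. So some type with a larger home has positive mass at $w$, and that type is displaced. Repeating the argument gives an infinite increasing sequence of homes, and therefore $Q\in\cA$.

Thus no type is displaced when $Q\notin\cA$. Only the initial type can then have $W\in(0,1]$. Its residual there is $1-m(W)<0$, so this event has probability zero. Hence $\tau=c$.

\medskip\noindent\textbf{Step 3: If $Q\in\cA$, then every $\tau\in[c,c+\frac12)$ is feasible.}
Let $q_1<q_2<\cdots$ lie in $Q$, and choose $\epsilon_k\in(0,p_{q_k}]$. Change the baseline as follows.
\begin{itemize}
\item Move the initial type to $W=1$.
\item For each $k\ge1$, move mass $\epsilon_k$ of the type with home $v_{q_k}$ to $u_{q_k}$, with $Y=0$.
\item Move mass $\epsilon_1$ of the type with home $u_{q_1}$ to $1$, with $Y=2+1/(2\epsilon_1)$.
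\item For each $k\ge1$, move mass $\epsilon_{k+1}$ of the type with home $u_{q_{k+1}}$ to $v_{q_k}$, with $Y=m(v_{q_k})(1+\epsilon_k/\epsilon_{k+1})$.
\end{itemize}
All observed intervals are respected. At $W=1$, the mass-weighted residuals are $-\frac12$ and $\frac12$. At $u_{q_k}$, the distribution of $Y$ is unchanged. At $v_{q_k}$, the departing mass and the arriving mass each carry total residual $\epsilon_km(v_{q_k})$. Therefore $\E[Y\mid W]=m(W)$, and $Y$ is integrable because it is nonnegative.

Each movable mass travels a distance less than one, so $\tau\ge c+\frac12-2\sum_k\epsilon_k$. The sum can be made arbitrarily small. Mixing with the baseline proves the claim, and \eqref{eq:jump} follows.

\medskip\noindent\textbf{Step 4: Consequences.}
Part (i) follows from \eqref{eq:jump}, continuity of $Q\mapsto F_Q$, and Lemma~\ref{lem:dst}. By Steps 2 and 3, $\{Q:\theta_0\in\Theta_I(F_Q)\}=\cA$. A representation as in (ii) would make this set coanalytic, which it is not. If (iii) failed for some $\hat\tau_n$, then
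\[
\cA=\big\{Q:\liminf_n\Pb_{F_Q}[\hat\tau_n>c+\tfrac14]>\tfrac12\big\}.
\]
Each probability is continuous in $Q$, so $\cA$ would be Borel. \qed

\begin{proof}[Proof for Remark~\ref{rem:slope}]
Let the regression function be $\alpha+\beta w_1+\beta_2w_2$. Replace the initial type by two types of mass $\frac14$. One is observed exactly at $(1,1)$ with outcome $2$. The other, now called initial, has regressors in $\{1\}\times[0,1]$ and outcome $1$. All other types have $W_2=0$, so again $\alpha=\beta=1$.

The conditional mean at $(1,1)$ is $2+\beta_2$ and lies in $[\frac32,2]$. Hence the initial type has a negative residual throughout its segment. If $Q\notin\cA$, no movable type is displaced, by Step 2. The initial type must then sit at $(1,1)$, which is feasible and gives $\beta_2=-\frac12$. If $Q\in\cA$, Step 3 moves it to $(1,0)$, with $2+1/(4\epsilon_1)$ in place of $2+1/(2\epsilon_1)$. This gives $\beta_2=0$.
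\end{proof}

\section{Proof for Theorem \ref{thm:nested}}

Fix $\theta$. Write $Hf$ for $\E_H[f]$, and regard functions of $z$ as functions of $v$. Let $r:\cV\to\R^d$ stack all moment functions, with $r=0$ if there are none. The proof uses four lemmas, which are proved afterwards.

\begin{lemma}[Validity]\label{lem:valid}
If $H$ is admissible, $f$ is $H$-integrable, and $f\ge L_\lambda$ holds $H$-almost surely for some multiplier $\lambda$, then $Hf\ge0$.
\end{lemma}

For the reduction, I assign to each history $h$ an affine subspace $A(h)\subseteq\R^d$, possibly empty, and set
\[
\cH^*(h)\equiv\{H\in\cH(h):Hr\in A(h)\}.
\]
Call $h$ \emph{live} if $\cH^*(h)\ne\emptyset$, and \emph{dead} otherwise. A nonempty affine subspace is coded by $d+1$ points that span it, and measurability refers to this code. For $h$ of length $t<T$ and $H\in\cH(h)$, let $H_x$ be the conditional distribution given $V_{t+1}=x$. ``Almost every $x$'' refers to the distribution of $V_{t+1}$.

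\begin{lemma}[Reduction]\label{lem:reduce}
There is a universally measurable assignment $h\mapsto A(h)$ with the following properties.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\cH^*(\varnothing)=\cH(\varnothing)$, and children of dead histories are dead.
\item If $h$ is live, has length $t<T$, and $H\in\cH(h)$, then $H\in\cH^*(h)$ if and only if $H_x\in\cH^*(hx)$ for almost every $x$.
\item If $h$ is live, has length $t$, and $t+1$ is a moment stage, then $A(hx)$ does not depend on $x$, and $0\in\ri\co\{Hr_{t+1}:H\in\cH^*(hx),\ x\in\cV_{t+1}\}$.
\end{enumerate}
If the model is irreducible, one may take $A(h)=\R^d$ for all $h$.
\end{lemma}

Define $\Gamma^*$ as the set of live histories of length $T$.

\begin{lemma}[Duality]\label{lem:dual}
If $g$ is bounded and Borel and $Hg\ge0$ for all admissible $H$, then there is a multiplier $\lambda$ with $g\ge L_\lambda$ on $\Gamma^*$.
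\end{lemma}

\begin{lemma}[From one observation to $n$]\label{lem:one}
Let $\cP\subseteq\cF$ be nonempty and convex, and let $F\in\cF$. Put $\rho\equiv\sup_f(Ff-\sup_{P\in\cP}Pf)$, where $f$ ranges over Borel functions from $\cZ$ to $[0,1]$. Then every test satisfies $F^n\phi_n\le\sup_{P\in\cP}P^n\phi_n+n\rho$.
\end{lemma}

\begin{proof}[Proof for Theorem~\ref{thm:nested}]
The set $\{(h,H):H\in\cH(h)\}$ is Borel, by (F1) below. Hence the set of live histories is universally measurable, by Lemma~\ref{lem:meas}. Clearly $\Gamma^*\subseteq\Gamma$, with equality if $A\equiv\R^d$. By property (b) and backward induction, every $H\in\cH^*(h)$ is concentrated on $\Gamma^*$. By (a), this holds for every admissible $H$. Lemmas~\ref{lem:valid} and~\ref{lem:dual} now give (i), and Lemma~\ref{lem:valid} gives $\Theta_I(F)\subseteq\tilde\Theta(F)$.

If $\cF_\theta=\emptyset$, then $\Delta=\infty$ by (i), and (ii) is trivial. Otherwise, write each $g$ with $\sup g-\inf g\le1$ as $b-f$, with $b\in\R$ and $0\le f\le1$. By (i), $g\in\cG(\Gamma^*)$ if and only if $b\ge\sup_{P\in\cF_\theta}Pf$. So $\Delta(\theta,F)$ is the number $\rho$ of Lemma~\ref{lem:one} for the convex set $\cP=\cF_\theta$. This proves (ii).

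For (iii), take $g\in\cG(\Gamma^*)$ with $\sup g-\inf g\le1$ and $Fg<-\delta$. Reject when the sample mean of $g$ is below $-\delta/2$, and apply Hoeffding's inequality.

Parts (ii) and (iii) give $\Theta_N(F)=\{\theta:\Delta(\theta,F)=0\}$. This set contains $\tilde\Theta(F)$ by definition, which completes (iv).
\end{proof}

\subsection{Properties of $\cH(h)$}
Given integrability, restrictions \eqref{eq:M} and \eqref{eq:D} at stage $s$ are equivalent to
\[
H\big[\one_B(V^{s-1})\,r_s\big]=0,\qquad H\big[\one_B(V^{s-1})\big(\one_{B'}(V_s)-\kappa_s(B'\mid V^{s-1})\big)\big]=0,
\]
respectively, for $B$ and $B'$ in countable generating algebras. Three facts follow for histories of length $t$.
\begin{enumerate}[label=(F\arabic*)]
\item The set $\{(h,H):H\in\cH(h)\}$ is Borel, and each $\cH(h)$ is convex.
\item If $t<T$ and $H\in\cH(h)$, then $H_x\in\cH(hx)$ for almost every $x$. Indeed, for $s>t+1$, each integrand above has mean zero given $V^{s-1}$, and hence given $V_{t+1}$.
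\item Conversely, let $x\mapsto G_x\in\cH(hx)$ be measurable on a set of full measure under a probability $\nu$, with $\int G_x\|r\|\,d\nu<\infty$. Then $\int G_x\,d\nu$ belongs to $\cH(h)$ whenever it satisfies the restriction of stage $t+1$. I call this \emph{pasting}.
\end{enumerate}

\begin{proof}[Proof for Lemma~\ref{lem:valid}]
Let $L^{>t}$ be the sum of the terms of $L_\lambda$ from stages after $t$. I show by backward induction that $Hf\ge0$ whenever $h$ has length $t$, $H\in\cH(h)$, $f$ is $H$-integrable, and $f\ge L^{>t}$ almost surely. This is trivial for $t=T$.

For $t<T$, let $\xi$ be the term from stage $t+1$. Since $V^t=h$ is fixed under $H$, the term $\xi$ is integrable and $H\xi=0$. Also $f-\xi\ge L^{>t+1}$ almost surely. By (F2) and the induction hypothesis, $H_x(f-\xi)\ge0$ for almost every $x$. Integrating gives $Hf\ge0$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:reduce}}
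Suppose first that the model is irreducible and $A\equiv\R^d$. The live histories are then exactly those that extend to a point of $\Gamma$. So (a) holds, (b) is (F2), and (c) is part of the definition.

In general, let $K(h)\equiv\{Hr:H\in\cH(h)\}$, a convex set. I define $A$ by forward induction so that
\[
\Phi(h)\equiv K(h)\cap A(h)\ \text{ is a face of }K(h),\text{ possibly empty}.
\]
Set $A(\varnothing)=\R^d$, and give children of dead histories the empty subspace. Now let $h$ be live, of length $t<T$.

\medskip\noindent\textbf{Case 1: $t+1$ is a moment stage.}
Let $C\equiv\co\bigcup_xK(hx)$, and let $N\subseteq\R^d$ be the subspace on which the coordinates of $r_{t+1}$ vanish. By (F2), (F3) and Lemma~\ref{lem:convex}(i), $K(h)=C\cap N$. Choose $y_0\in\ri\Phi(h)$, and let $\Psi$ be the face of $C$ with $y_0\in\ri\Psi$. Then
\begin{equation}\label{eq:face}
\Psi\cap N=\Phi(h).
\end{equation}
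The inclusion $\supseteq$ follows from Lemma~\ref{lem:convex}(ii). Conversely, let $y\in\Psi\cap N$. Since $y_0\in\ri\Psi$, one can write $y_0=\epsilon y+(1-\epsilon)y'$ with $y'\in\Psi$ and $\epsilon\in(0,1)$. Then $y'\in N$, so $y,y'\in K(h)$. As $\Phi(h)$ is a face, $y\in\Phi(h)$.

Set $A(hx)\equiv\aff\Psi$ for all $x$. Then $\Phi(hx)=K(hx)\cap\Psi$, which is a face of $K(hx)$. Since $\Psi$ is a face of $C$, it equals $\co\bigcup_x\Phi(hx)$. Projecting $y_0\in\ri\Psi$ on the coordinates of $r_{t+1}$ gives (c).

For (b), let $H\in\cH(h)$ and let $\nu$ be the distribution of $V_{t+1}$. If $H_xr\in\aff\Psi$ almost everywhere, then $Hr\in K(h)\cap\aff\Psi=\Phi(h)$ by \eqref{eq:face}. Conversely, suppose that $Hr\in\Phi(h)$, and let $0<\nu(E)<1$. The averages of $H_xr$ over $E$ and over its complement lie in $C$, and $Hr\in\Psi$ is a proper convex combination of them. So both lie in $\Psi$. Since $E$ is arbitrary, $H_xr\in\aff\Psi$ almost everywhere. (If no such $E$ exists, then $H_xr=Hr$ almost everywhere.)

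For measurability, note that
\[
\Psi=\{y\in C:\epsilon y+(1-\epsilon)y'\in A(h)\cap N\text{ for some }y'\in C,\ \epsilon\in(0,1)\}.
\]
By (F1) and Carath\'eodory's theorem, this relation is analytic in $h$, $y$ and the code of $A(h)$. So is the relation stating that $j$ points of $\Psi$ are affinely independent. Applying Lemma~\ref{lem:meas}(i) at the largest feasible $j$ selects a code for $\aff\Psi$ in a universally measurable way.

\medskip\noindent\textbf{Case 2: $t+1$ is a distribution stage.}
Write $\kappa$ for $\kappa_{t+1}(\cdot\mid h)$. Select $H^0\in\cH^*(h)$ by Lemma~\ref{lem:meas}(i), and let $D\equiv A(h)-H^0r$, a linear subspace. Let $y(x)\equiv H^0_xr$, set to zero where it is undefined. Call $x$ \emph{bad} if there are $G_x,G'_x\in\cH(hx)$ with
\[
\tfrac12(G_xr+G'_xr)\in y(x)+D,\qquad G_xr\notin y(x)+D .
\]
Set $A(hx)\equiv\emptyset$ if $x$ is bad, and $A(hx)\equiv y(x)+D$ otherwise. Badness is analytic in $h$, $x$, $H^0$ and the code of $A(h)$, so this assignment is universally measurable.

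If $x$ is not bad, then $\Phi(hx)$ is a face. Otherwise some segment of $K(hx)$ would cross $y(x)+D$ at a single relative interior point, and a subsegment centered at that point would make $x$ bad.

I claim that the bad set is $\kappa$-null. If it is not, select $G_x$ and $G'_x$ measurably on it. There are then a Borel set $E$ of bad points with $\kappa(E)>0$ and a vector $a\perp D$ such that, on $E$, the quantity $G_x\|r\|+G'_x\|r\|$ is bounded and $a^\top(G_xr-y(x))>0$. Paste $G_x$ on $E$ with $H^0_x$ off $E$ to obtain $G\in\cH(h)$, and define $G'$ in the same way. Then $\frac12(Gr+G'r)\in\Phi(h)$. Since $\Phi(h)$ is a face, $Gr\in H^0r+D$. This contradicts $a^\top(Gr-H^0r)>0$.

For (b), the ``if'' part follows by integration. Conversely, let $H\in\cH^*(h)$ and let $E$ be Borel. Let $G$ use $H_x$ on $E$ and $H^0_x$ off $E$, and let $G'$ do the reverse. Both lie in $\cH(h)$, and their average is $\frac12(H+H^0)\in\cH^*(h)$. Hence $Gr\in\Phi(h)$, so $\int_E(H_xr-y(x))\,d\kappa\in D$. Since $E$ is arbitrary, $H_xr\in y(x)+D$ almost everywhere. Together with (F2) and the claim, this proves (b). \qed

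\subsection{Proof for Lemma \ref{lem:dual}}
I construct $\lambda$ by forward induction. Suppose that its first $t$ components are defined. For a history $h$ of length $t$, the first $t$ terms of $L_\lambda$ add up to $\ell_h(r(v))$ on $\{V^t=h\}$. Here $\ell_h(y)=a_h^\top y+b_h$, with $a_h\in\R^d$ and $b_h\in[-\infty,\infty)$ universally measurable in $h$. The induction maintains
\begin{equation}\label{eq:inv}
Hg\ge\ell_h(Hr)\qquad\text{for all }H\in\cH^*(h).
\end{equation}
For $t=0$ this is the hypothesis of the lemma, and for $t=T$ it is the conclusion.

If $h$ is dead or $b_h=-\infty$, set the next component to zero. Then \eqref{eq:inv} holds trivially at the children of $h$. Otherwise, write $J(H)\equiv Hg-\ell_h(Hr)$ and distinguish two cases.

\medskip\noindent\textbf{Case 1: $t+1$ is a moment stage.}
Define
\[
B\equiv\co\{(Hr_{t+1},J(H)):H\in\cH^*(hx),\ x\in\cV_{t+1}\},\qquad\psi(y)\equiv\inf\{s:(y,s)\in B\}.
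\]
A point $(0,s)\in B$ comes from a finite mixture that belongs to $\cH^*(h)$, by (F3) and (b). Hence $s\ge0$ by \eqref{eq:inv}. By (c), zero is in the relative interior of the effective domain of the convex function $\psi$. So $0\le\psi(0)<\infty$, and $\psi$ has a subgradient $\mu$ at zero. It satisfies
\begin{equation}\label{eq:mu}
\mu^\top Hr_{t+1}\le J(H)\qquad\text{for all }x\text{ and all }H\in\cH^*(hx).
\end{equation}
Taking any such $\mu$ as $\lambda_{t+1}(h)$ gives \eqref{eq:inv} at the children.

It remains to choose $\mu$ measurably. For $j\in\N$, let $\psi_j(h,\mu)$ be the supremum of $[\mu^\top Hr_{t+1}-J(H)]^+$ over all $x$ and all $H\in\cH^*(hx)$ with $\|Hr\|\le j$. Set it to zero if there are none. This function is finite and Lipschitz in $\mu$. It is universally measurable in $h$, by Lemma~\ref{lem:meas} and because $A(hx)$ does not depend on $x$. The solution set of \eqref{eq:mu} is $\bigcap_j\{\mu:\psi_j(h,\mu)\le0\}$. A nonempty countable intersection of level sets of such functions is a closed-valued measurable correspondence, and it has a measurable selection \citep[14.6, 14.11, 14.29 and 14.33]{RW}.

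\medskip\noindent\textbf{Case 2: $t+1$ is a distribution stage.}
Write $\kappa$ for $\kappa_{t+1}(\cdot\mid h)$. Let
\[
\eta(x)\equiv\inf\{J(H):H\in\cH^*(hx)\}\in[-\infty,\infty)
\]
if $hx$ is live, and let $\eta(x)\equiv0$ otherwise. By Lemma~\ref{lem:meas}, $\eta$ is universally measurable jointly in $(h,x)$. Take $H^0\in\cH^*(h)$. By (b), almost every child is live and $\eta(x)\le J(H^0_x)$. So the positive part of $\eta$ is integrable.

For $j\ge1$, select $G_x\in\cH^*(hx)$ measurably with $J(G_x)\le\max\{\eta(x),-j\}+1/j$. Paste $G_x$ on $E_k\equiv\{x:G_x\|r\|\le k\}$ with $H^0_x$ off $E_k$. The result lies in $\cH^*(h)$ by (F3) and (b). So \eqref{eq:inv} gives
\[
0\le\int_{E_k}\big(\max\{\eta,-j\}+1/j\big)\,d\kappa+\int_{E_k^c}J(H^0_x)\,d\kappa .
\]
Let $k\to\infty$ by dominated convergence, and then $j\to\infty$ by monotone convergence. This gives $\int\eta\,d\kappa\ge0$. In particular, $\eta$ is integrable.

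Set $\lambda_{t+1}(h,x)\equiv\eta(x)-\int\eta\,d\kappa$. This function is universally measurable, has mean zero, and is at most $\eta(x)$. The last property is \eqref{eq:inv} at $hx$. \qed

\subsection{Proof for Lemma \ref{lem:one}}
Fix $\epsilon>0$. For any Borel $f_1,\dots,f_m:\cZ\to[0,1]$, there is a $P\in\cP$ with
\begin{equation}\label{eq:finite}
Ff_i-Pf_i<\rho+\epsilon\qquad\text{for all }i\le m .
\end{equation}
Otherwise the convex set $\{(Ff_i-Pf_i)_i:P\in\cP\}$ misses $(-\infty,\rho+\epsilon)^m$. Separation then yields a convex combination $f$ of the $f_i$ with $Ff-Pf\ge\rho+\epsilon$ for all $P\in\cP$, contrary to the definition of $\rho$.

Choose $P_1,\dots,P_k\in\cP$ successively. At step $j$, form all functions obtained from $\phi_n$ by leaving one argument free and integrating each other argument against one of $F,P_1,\dots,P_{j-1}$. There are finitely many. Let $P_j$ satisfy \eqref{eq:finite} for all of them.

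Let $j_1,\dots,j_n$ be distinct. Pass from $F^n$ to $P_{j_1}\otimes\dots\otimes P_{j_n}$ by replacing one factor at a time, in increasing order of the indices $j_i$. By construction, each replacement lowers the expectation of $\phi_n$ by less than $\rho+\epsilon$. Hence
\[
(P_{j_1}\otimes\dots\otimes P_{j_n})\phi_n\ge F^n\phi_n-n(\rho+\epsilon).
\]
Now $\bar P\equiv k^{-1}\sum_jP_j$ belongs to $\cP$, and $\bar P^n$ is the average of these products over all $k^n$ index vectors. At most a fraction $n^2/k$ of the vectors have a repeated entry. Therefore $\bar P^n\phi_n\ge F^n\phi_n-n(\rho+\epsilon)-n^2/k$. Let $k\to\infty$ and $\epsilon\to0$. \qed

\section{Proof for Theorem \ref{thm:dichotomy}}

\noindent\textbf{Part 1: Nested patterns.}
Group the coordinates of $V$ by the smallest member of $\cI$ that contains them, and put the remaining ones last. This gives a nested model. Full support forces $\Gamma^*(\theta)=\Gamma(\theta)$. Let $\cL=\Theta\times\Lambda$.

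If $\E_F[\gamma(\lambda,Z;\theta)]<0$, then $\max\{\gamma,-j\}$ is $F$-integrable with negative mean for large $j$. So $\theta\notin\Theta_I(F)$ by Lemma~\ref{lem:valid}. If $\theta\notin\Theta_N(F)$, then Theorem~\ref{thm:nested} gives a bounded $g\ge\gamma(\lambda,\cdot\,;\theta)$ with $\E_F[g]<0$. So $\theta\notin\Theta_\cL(F)$.

\medskip\noindent\textbf{Part 2: Non-nested patterns.}
Choose $I,I'\in\cI$, $i\in I\setminus I'$ and $i'\in I'\setminus I$. The support restriction will fix all coordinates other than $V_i$ and $V_{i'}$, and all moment functions other than $r_I$ and $r_{I'}$ will be zero. The two restrictions then condition on $V_i$ and on $V_{i'}$.

Let $\Theta$ be the space of trees. The points of $\Gamma(\theta)$ are labeled $(s,z)$, where $s\in\theta$ and $z\in\{0,1\}$ is the value of $Z$. Write $|s|$ for the length of $s$ and $H(s,z)$ for the probability of $(s,z)$. I will impose, for each $s\in\theta$,
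\begin{equation}\label{eq:tree}
H(s,0)-2^{-|s|}H(s,1)-2\sum_{s'\in\theta\text{ child of }s}H(s',0)=0 .
\end{equation}
Each point appears in at most one equation with $|s|$ even and at most one with $|s|$ odd. Let $V_i$ be the index $s$ of its even equation, and let $r_I$ be its coefficient there. Define $V_{i'}$ and $r_{I'}$ from its odd equation. If an equation is absent, give the coordinate a dummy value $*_z$ and set the coefficient to zero.

After the countably many values are coded as integers, $(V_i,V_{i'})$ determines $(s,z)$. The moment functions are bounded by $2$, and the two conditional moment restrictions are exactly the equations \eqref{eq:tree}. With $e_s\equiv2^{|s|}H(s,0)$, they read
\begin{equation}\label{eq:flow}
e_s=H(s,1)+\sum_{s'\in\theta\text{ child of }s}e_{s'} .
\end{equation}

The model is fully supported. Given $s\in\theta$, put mass $1$ on $(s,1)$ and mass $2^{-|s'|}$ on $(s',0)$ for each initial segment $s'$ of $s$, including $s$ itself. After normalization, this is admissible.

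Let $F$ be the point mass at $Z=0$. If $\theta$ has an infinite branch, set $H(s,0)=2^{-|s|-1}$ along it. This satisfies \eqref{eq:flow}, so $\theta\in\Theta_I(F)$.

If $\theta$ has no infinite branch, well-founded induction in \eqref{eq:flow} shows that $e_s$ is the sum of $H(s',1)$ over all $s'\in\theta$ that extend or equal $s$. Hence $\sum_{|s|=j}e_s\le H(Z=1)$ for each $j$, and
\[
H(Z=0)=\sum_{j\ge0}2^{-j}\sum_{|s|=j}e_s\le2H(Z=1).
\]
The test that rejects when $Z_1=0$ therefore has size at most $\frac23$ and power one at $F$. So $\theta\notin\Theta_N(F)$.

Thus $\Theta_I(F)$ and $\Theta_N(F)$ both equal the set of trees with an infinite branch, which is not coanalytic by Lemma~\ref{lem:dst}. On the other hand, $\gamma(\lambda,0;\theta)$ is a countable supremum of Borel functions of $(\theta,\lambda)$. So for every multiplier rule, the set
\[
\Theta_\cL(F)=\{\theta:\text{for all }\lambda,\ (\theta,\lambda)\notin\cL\text{ or }\gamma(\lambda,0;\theta)\ge0\}
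\]
is coanalytic. Hence no rule is valid and exhaustive. \qed

\section{Proof for the Claims in Example \ref{ex:reg} (continued)}\label{app:ex}

Let $m(w)=\alpha+\beta w$. For each $w$, the residual $y-m(w)$ takes both signs as $y$ ranges over $[0,\infty)$. Likewise, $\beta w-\tau$ takes both signs on $[0,4]$. So the model is irreducible.

Write a multiplier as $\lambda_1=b$ and $\lambda_2=-a(\cdot)$. Evaluating the support function at $z=(w,w,0,\infty)$ shows that it can be bounded above only if $a$ is nonnegative and bounded. In that case it is bounded above, and it equals the integrand in \eqref{eq:regineq}, with a supremum in place of the maximum. If $\theta\in\Theta_N(F)$, apply Theorem~\ref{thm:nested}(iv) to this integrand truncated below at $-j$, for continuous $a$. Letting $j\to\infty$ gives \eqref{eq:regineq}.

Conversely, suppose that \eqref{eq:regineq} holds on a countable set of pairs $(a,b)$ that is dense in the uniform norm and contains $(1,0)$. That pair gives $\E_F[\underline Y]<\infty$. By approximation, \eqref{eq:regineq} then holds for all $b$ and all continuous $a\ge0$.

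Consider the distributions of $(W,Z)$ with $Z\sim F$ and $\underline W\le W\le\overline W$. They form a convex and weakly compact set. On this set, the expectation of
\[
b(\beta W-\tau)+a(W)\big(m(W)-\underline Y\big)
\]
is continuous and affine, and its maximum is the left side of \eqref{eq:regineq}. It is also linear in $(a,b)$. By the minimax theorem \citep{Sion}, a single distribution makes it nonnegative for all such $(a,b)$. This distribution satisfies $\beta\E[W]=\tau$ and $\E[\underline Y\mid W]\le m(W)$. The displayed expression therefore has nonnegative mean for every bounded measurable $a\ge0$. It follows that $\E_F[g]\ge0$ for every bounded $g\in\cG(\Gamma)$. Hence $\Delta(\theta,F)=0$, and $\theta\in\Theta_N(F)$. \qed

\end{document}
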